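# Best of Both Worlds for Every Finite Game with Switching Costs: The Six Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the minimax regret of every finite partial monitoring game with switching costs against an oblivious adversary. Exactly six rates occur:
$$0,\qquad \sqrt T,\qquad \frac{T^{2/3}}{\log^{2/3}T},\qquad \frac{T^{2/3}}{\log^{1/3}T},\qquad T^{2/3},\qquad T .$$
Among the four middle classes, the rate is decided by how many actions must pool their feedback to compare two neighboring actions. In each of these classes, one algorithm attains the minimax rate and also has logarithmic regret on stochastically constrained sequences. On i.i.d. sequences with gap $\Delta$, the same algorithm has regret $O(\log T/\Delta)$ in every locally observable game. For bandits with a fixed number of arms, this answers a question of Amir, Azov, Koren and Livni. The lower bounds rest on a multi-scale random walk on a rotation group.

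## 1 Introduction

In partial monitoring, a learner repeatedly chooses an action, pays a loss that depends on a hidden outcome, and sees a signal that reveals part of that outcome. The model contains prediction with expert advice, bandits and feedback graphs. Its central theorem says that every finite game has minimax regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ [3, 12].

A charge for changing actions alters this picture. It is harmless under full information [9], but for bandits it raises the regret from $\sqrt T$ to roughly $T^{2/3}$ [2, 6]. Cesa-Bianchi et al. [5] recently determined, up to logarithmic factors, which feedback graphs keep the rate $\sqrt T$. Gan [8] showed that the exact rate for bandits is $(T/\log T)^{2/3}$. The logarithm is therefore real, and mini-batching is not optimal.

A second line of work seeks *best-of-both-worlds* algorithms, which keep a worst-case guarantee and do much better on stochastic data. Without switching costs, they exist for bandits [4, 16, 17] and for partial monitoring [15]. Rouyer et al. [14] and Amir et al. [1] studied bandits with switching costs. The latter combine $O(T^{2/3})$ adversarial regret with $O(\log T/\Delta^2)$ regret on stochastically constrained losses. They show that $1/\Delta^2$ is necessary up to logarithms when the losses may drift, and they ask what is possible on i.i.d. losses.

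These results leave two general questions. What exactly does switching cost under a given kind of feedback? Can a learner pay only that price in the worst case and still exploit stochastic data? We answer both for all finite games. The games with regret near $T^{2/3}$ split into exactly three classes, one of which has the rate $T^{2/3}/\log^{1/3}T$, to our knowledge not seen before. In every learnable game, the exact minimax rate is compatible with logarithmic stochastic regret.

## 2 Setup and Background

A game has $K$ actions and $d$ outcomes. Action $a$ has a known loss vector $\ell_a\in[0,1]^d$ and a known signal map $\Phi_a$ on $[d]$. In round $t\le T$ the learner plays $I_t$, pays $\ell_{I_t}(x_t)$, and observes only $\Phi_{I_t}(x_t)$. The horizon $T\ge2$ is known. Let $\mathcal O_a\subseteq\mathbb R^d$ be the space of functions of the outcome that are determined by the signal of $a$. It contains the constants.

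Consider the polyhedron $P=\operatorname{conv}\{\ell_1,\dots,\ell_K\}+\mathbb R_+^d$. Let $\mathcal V$ contain one action for each vertex of $P$, and let $\mathcal E$ be the set of bounded edges of $P$. These are the usual Pareto optimal actions and neighboring pairs. For $e=(a,b)\in\mathcal E$, put
$$g_e=\ell_a-\ell_b,\qquad \mathcal N_e=\{c:\ell_c\in\operatorname{conv}\{\ell_a,\ell_b\}\}.$$
The game is *trivial* if $|\mathcal V|=1$. It is *globally observable* if $g_e\in\sum_{c\in[K]}\mathcal O_c$ for all $e$. We define the **witness number** of a nontrivial game as
$$m=\max_{e\in\mathcal E}m(e),\qquad m(e)=\min\Big\{|W|:\ W\subseteq\mathcal N_e,\ g_e\in\sum_{c\in W}\mathcal O_c\Big\},$$
with $\min\emptyset=\infty$. The standard condition of *local observability* is $m<\infty$.

**Adversarial regime.** The outcomes $x_1,\dots,x_T$ are arbitrary and fixed in advance.

**Stochastically constrained regime.** The outcomes form a random process that does not depend on the learner's actions or randomness. For some action $a^\star$ and some gap $\Delta\in(0,1]$,
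$$\mathbb E[\ell_a(x_t)-\ell_{a^\star}(x_t)\mid x_1,\dots,x_{t-1}]\ge\Delta\qquad\text{for all $t$ and all $a$ with }\ell_a\ne\ell_{a^\star}.$$
Unlike in [1], the gaps may vary over time, but the process may not react to the learner.

**I.i.d. regime.** This is the special case of independent, identically distributed outcomes.

### 2.1 Partial Monitoring with Switching Costs

Fix a cost $\lambda>0$ and let $S_T=\sum_{t=2}^T\mathbf 1\{I_t\ne I_{t-1}\}$. The regret against $a$ is
$$\mathcal R_T(a)=\mathbb E\Big[\sum_{t\le T}\big(\ell_{I_t}(x_t)-\ell_a(x_t)\big)+\lambda S_T\Big],$$
and $\mathcal R_T=\max_a\mathcal R_T(a)$. A nonnegative linear function attains its minimum over $P$ at a vertex. So it suffices to consider $a\in\mathcal V$, and we may take $a^\star\in\mathcal V$. The minimax value of $\mathcal R_T$ in the adversarial regime is denoted by $\mathcal R_T^*$.

Throughout, $\log$ is to base two. Constants, including those hidden in asymptotic notation, depend only on the game and on $\lambda$.

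## 3 Main results

Define
$$r(n)=\begin{cases}n,&m=1,\\ \log^2(2n),&m=2,\\ \log(2n),&3\le m<\infty,\\ 1,&m=\infty,\end{cases}\qquad\qquad \rho(T)=\begin{cases}\sqrt T,&m=1,\\ T^{2/3}/r(T)^{1/3},&m\ge2.\end{cases}$$
Informally, $r(n)$ is the information about a loss difference that $n$ rounds provide at constant cost.

**Theorem 1.** *In every nontrivial, globally observable game, Algorithm 1 has all of the following guarantees, without knowing the regime or the gap.*

- *In the adversarial regime, $\mathcal R_T=O(\rho(T))$.*
- *In the stochastically constrained regime,*
$$\mathcal R_T=O\Big(\min\Big\{\frac{\log T}{\Delta^2\,r(1/\Delta)},\ \rho(T)\Big\}\Big).$$
- *In the i.i.d. regime, if $m<\infty$, then $\mathcal R_T=O(\min\{\log T/\Delta,\ \rho(T)\})$.*

The adversarial bound is optimal for each individual game.

**Theorem 2.** *A trivial game has $\mathcal R_T^*=0$. A game that is not globally observable has $\mathcal R_T^*=\Theta(T)$. Every other finite game has $\mathcal R^*_T=\Theta(\rho(T))$.*

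| Witness number | Example | Minimax rate | Constrained bound | I.i.d. bound |
|---|---|---|---|---|
| $1$ | experts, apple tasting | $\sqrt T$ | $\dfrac{\log T}{\Delta}$ | $\dfrac{\log T}{\Delta}$ |
| $2$ | bandits | $\dfrac{T^{2/3}}{\log^{2/3}T}$ | $\dfrac{\log T}{\Delta^2\log^2(2/\Delta)}$ | $\dfrac{\log T}{\Delta}$ |
| $3\le m<\infty$ | polling $m$ voters | $\dfrac{T^{2/3}}{\log^{1/3}T}$ | $\dfrac{\log T}{\Delta^2\log(2/\Delta)}$ | $\dfrac{\log T}{\Delta}$ |
| $\infty$, globally observable | label-efficient prediction | $T^{2/3}$ | $\dfrac{\log T}{\Delta^2}$ | $\dfrac{\log T}{\Delta^2}$ |

In the polling game, the outcome is a list of $j$ binary votes. An action names one voter to observe and one prediction. Its loss is the fraction of votes that disagree with the prediction. The difference between the two predictions involves every vote, so $m=j$. Thus the second and third voters each make the game strictly harder, while further voters change only the constant.

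Bandits with losses in $[0,1]$ reduce to the finite game with binary losses by randomly rounding each observed loss. For a fixed number of arms and oblivious drift, Theorem 1 therefore sharpens both guarantees of [1]. It also answers their Open Question 3 in that setting: the classical i.i.d. order $\log T/\Delta$ [10] is compatible with the exact minimax rate.

Theorem 2 contains the dependence on $T$ found in [8]. It also gives the rate of every fixed feedback graph up to constants, where [5] gives it up to logarithms. Those papers track the dependence on $K$, which we do not.

Finally, the extra factor $1/\Delta$ that [1] found for drifting bandits is present whenever one witness is not enough.

**Theorem 3.** *Suppose $m\ge2$. For every sufficiently small $\Delta$, every $T\ge1/\Delta$ and every learner, some stochastically constrained process with gap $\Delta$ forces*
$$\mathcal R_T=\Omega\Big(\min\Big\{\Delta T,\ \frac1{\Delta^2\log^4(1/\Delta)}\Big\}\Big).$$

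## 4 Algorithm

The algorithm plays in *epochs*, each with $O(1)$ switches. An epoch runs in one of two modes. In *robust* mode we set $\bar r=r$. In *fast* mode, which is available when $m<\infty$, we set $\bar r(n)=n$. Section 5.2 constructs an epoch routine with the following guarantee.

**Lemma 4.** *Let $q$ be a distribution on $\mathcal V$ and let $\hat v$ maximize $q_v$. Let $n\le B$ be powers of two with $B(1-q_{\hat v})\le n$. The routine $\mathrm{Epoch}(q,B,n,\mathrm{mode})$ plays $B$ rounds with $O(1)$ switches and returns $Y\in\mathbb R^{\mathcal V}$ and $X\ge0$. For any fixed outcomes, with $L_v$ the total loss of $v$ in the epoch:*

1. *$Y_{\hat v}=0$, $|Y_v|\le CB$ and $\mathbb EY_v=L_v-L_{\hat v}$.*
2. *The learner's loss satisfies*
$$\mathbb E\sum_t\ell_{I_t}(x_t)-\langle q,L\rangle+\frac{c\,\bar r(n)}{nB}\,\mathbb E\sum_vq_vY_v^2\le C(1+\mathbb EX).\tag{1}$$
3. *$X\le Cn$, and $X=0$ in robust mode. If the outcomes are instead drawn i.i.d., then $\mathbb EX\le C$.*
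4. *With probability $1/2$, the routine plays a single draw from $q$ throughout.*

For $h\ge1$, let $n(h)$ be the largest power of two with $n^2/\bar r(n)\le h$. Let
$$\mathcal D(z,q)=\sum_v\big(z_v/q_v-1-\ln(z_v/q_v)\big)$$
be the log-barrier divergence, and let $c_1>0$ be a small constant.

> **Algorithm 1.** Stop as soon as $T$ rounds have been played.
>
> 1. For $h=1,2,4,\dots$, while $h\log T\le\rho(T)$, run a *stage* in fast mode (if available) and then a stage in robust mode. A stage starts with $q$ uniform, $n=n(h)$, $\eta=c_1/h$ and $Q=0$. While $Q<h\log T$, it repeats these steps:
>    - Let $B$ be the largest power of two with $B(1-\max_vq_v)\le n$.
>    - Obtain $(Y,X)$ from $\mathrm{Epoch}(q,B,n,\mathrm{mode})$.
>    - Replace $q$ by the distribution $z$ that minimizes $\eta\langle z,Y\rangle+\mathcal D(z,q)$.
>    - Increase $Q$ by $1+X$.
> 2. *Final phase.* In robust mode, set $h=\rho(T)$, $B=n=n(h)$, $\eta=c_1/h$ and $q$ uniform. Repeatedly call $\mathrm{Epoch}(q,B,n,\mathrm{robust})$ and update $q_v\propto q_ve^{-\eta Y_v}$.

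Each stage is a bet that the data has a gap. The counter $Q$ is observable and limits what a wrong bet can cost. This develops the idea in [1] of falling back to a worst-case algorithm once an observable budget is spent.

Inside an epoch, the second moment of an estimate has two sources. The first is a persistent difference between neighboring actions. The learner can profit from such a trend, and the profit pays for that part of the second moment. This principle is due to [5, 8].

The second source is that different witnesses are observed at different times. Two witnesses can meet at a single switch and be compared there on all time scales at once, as in [8]. Three or more are compared on one random scale, an idea from selective prediction [7, 13]. Fast mode uses only the longest scale and measures the resulting error through $X$.

## 5 Proofs

### 5.1 Technical Preliminaries

We use the lower bounds from the classification theorem [3; 12, Chapter 37]. Even without switching costs, a nontrivial game has minimax regret $\Omega(\sqrt T)$. This becomes $\Omega(T^{2/3})$ if the game is not locally observable, and $\Omega(T)$ if it is not globally observable.

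We also use two standard inequalities for updates $q^1,q^2,\dots$ started at the uniform distribution. Exponential weights with $\eta|Y^j_v|\le1$ satisfies, for every distribution $z$,
$$\sum_j\langle q^j-z,Y^j\rangle\le\frac{\ln K}{\eta}+\eta\sum_{j,v}q^j_v(Y_v^j)^2.\tag{2}$$
The log-barrier update with $\eta q_v^j|Y_v^j|\le\frac12$ satisfies
$$\sum_j\langle q^j-z,Y^j\rangle\le\frac{\mathcal D(z,q^1)}{\eta}+\eta\sum_{j,v}(q^j_vY_v^j)^2.\tag{3}$$
The latter follows from the three-point identity for $\mathcal D$ and the bound
$$\sup_{y>0}\,[\alpha(1-y)-(y-1-\ln y)]=\alpha-\ln(1+\alpha)\le\alpha^2\qquad(|\alpha|\le\tfrac12).$$

In either mode, $\bar r$ is nondecreasing, $\bar r(1)=1$, and
$$\bar r(n)/n\le C\,\bar r(k)/k\qquad(1\le k\le n).\tag{4}$$

**Averages.** On a time interval whose length is a power of two, we identify $f\in\mathbb R^d$ with the sequence $f(x_t)$ and write $\|f\|^2$ for its mean square. For a power of two $s$, the interval splits into consecutive *$s$-blocks*. Let $A_sf$ replace $f$ by its mean on each $s$-block. These are nested orthogonal projections, so
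$$\|A_sf-A_{s'}f\|^2=\|A_sf\|^2-\|A_{s'}f\|^2\qquad(s\le s').\tag{5}$$
If an epoch runs past $T$, we complete it with fictitious rounds in which every $f\in\mathbb R^d$ takes the value zero. All statements about fixed outcomes remain valid.

**Comparing distant actions.** The next lemma adapts the water transfer and minimax argument of [11].

**Lemma 5.** *For $q$ and $\hat v$ as in Lemma 4, there are a distribution $p$ on $\mathcal V$ and coefficients $\varphi_{v,e}\in[-1,1]$, with $\varphi_{\hat v,e}=0$, such that*
$$\ell_v-\ell_{\hat v}=\sum_e\varphi_{v,e}g_e,\qquad q_v|\varphi_{v,(a,b)}|\le K\min(p_a,p_b),\tag{6}$$
*and $\sum_vp_v\ell_v\le\sum_vq_v\ell_v$ in every coordinate.*

*Proof.* The pairs $(p,\varphi)$ satisfying all conditions but the last form a compact convex set. By the minimax theorem, it suffices to find, for each outcome distribution $u$, a pair in this set with $\sum_v(p_v-q_v)\langle\ell_v,u\rangle\le0$. By density, assume that $u$ is strictly positive and that the values $\langle\ell_v,u\rangle$ are distinct.

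Every non-optimal vertex of $P$ has an edge along which $\langle\cdot,u\rangle$ decreases. This edge is bounded because $u>0$. Choosing one such edge per vertex gives a tree rooted at the optimum.

Form $p$ by spreading each mass $q_v$ evenly over the path from $v$ to the root. This does not increase the loss under $u$. Let $\varphi_{v,\cdot}$ be the signed indicator of the tree path from $v$ to $\hat v$. Each vertex on it lies on the root path of $v$ or of $\hat v$, so its mass under $p$ is at least $\min(q_v,q_{\hat v})/K=q_v/K$. ∎

**One-round samples.** By (6) and global observability, any difference $g=\ell_v-\ell_{v'}$ with $v,v'\in\mathcal V$ can be written as $\sum_cf_c$ with $f_c\in\mathcal O_c$. Playing a uniformly random action $c$ and reporting $Kf_c(x_t)$ gives an unbiased estimate of $g(x_t)$. We call it a *one-round sample*. It is bounded in absolute value by a constant $M\ge1$.

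### 5.2 Proof of Theorem 1

We first build the epoch routine for $m<\infty$. Let $J$ be the smallest power of two with $J\ge m$. Fix an edge $e=(a,b)$ and write $g=g_e$. Choose witnesses $w_1,\dots,w_J\in\mathcal N_e$, with repetitions allowed, and functions $f_i\in\mathcal O_{w_i}$ with $\sum_if_i=g$.

**Lemma 6 (trend).** *There is a routine of any length $\tau$, with at most two switches, whose expected loss exceeds the total of $(\ell_a+\ell_b)/2$ by at most*
$$2-\frac1{4M\tau}\Big(\sum_{t\le\tau}g(x_t)\Big)^2 .$$

*Proof.* Draw $s$ uniformly from $[\tau]$. Before round $s$, play one uniform draw from $\{a,b\}$. In round $s$, take a one-round sample $\tilde g$ of $g$. Then commit to $a$ with probability $\frac12-\frac{\tilde g}{2M}$, and to $b$ otherwise. The expected excess is at most
$$1-\frac1{2M\tau}\sum_{s<t}g(x_s)g(x_t).$$
Since $|g|\le1$, we have $2\sum_{s<t}g(x_s)g(x_t)\ge(\sum_tg(x_t))^2-\tau$. ∎

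For a power of two $k$, let $\tau(k)=k$ in fast mode or if $m=1$. Otherwise let $\tau(k)$ be the largest power of two not exceeding $\sqrt k$. In all cases $\bar r(k)\le C\tau(k)$.

**Lemma 7 (probe).** *Let $k\ge16J^4$ be a power of two and $\tau=\tau(k)$. There is a routine of length $k$ with $O(1)$ switches whose actions lie in $\mathcal N_e$, are drawn in advance, and have the same law in every round. It returns an unbiased estimate $\hat g$ of the mean of $g$, with $|\hat g|\le C$ and*
$$\bar r(k)\,\mathbb E\hat g^2\le C\big(1+\tau\|A_\tau g\|^2+\nu\big).\tag{7}$$
*Here $\nu=0$ in robust mode, and $\nu=k\sum_i\|A_{k/J}f_i-A_kf_i\|^2$ in fast mode.*

*Proof.* We first define a probe at a single scale $s\le k/J$. Pick a uniformly random $Js$-block. Assign its $J$ constituent $s$-blocks to the witnesses by a uniformly random cyclic shift, and play $a$ elsewhere. Let $\hat g$ be the sum over $i$ of the mean of $f_i$ on the block assigned to $w_i$.

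This estimate is bounded and unbiased. Comparing each mean with the mean over the whole $Js$-block gives
$$\mathbb E\hat g^2\le2\|A_{Js}g\|^2+2J\sum_i\|A_sf_i-A_{Js}f_i\|^2.\tag{8}$$

*Fast mode, or $m=1$.* Take $s=k/J$. Then (8) gives (7). When $m=1$ we have $J=1$, so the last sum vanishes.

*Robust mode, $m\ge3$.* Draw $s$ uniformly from $\{\tau,2\tau,4\tau,\dots,k/J\}$, a set of at least $\frac14\log k$ scales. By (5), the first term of (8) is at most $2\|A_\tau g\|^2$. Also by (5), the other terms telescope:
$$\sum_s\|A_sf_i-A_{Js}f_i\|^2\le\|f_i\|^2\log J .$$
Hence $\mathbb E\hat g^2\le2\|A_\tau g\|^2+C/\log k$, which gives (7).

*Robust mode, $m=2$.* Index the rounds by $\mathbb Z_k$, write $f(t)$ for $f(x_t)$, and draw $s\in\mathbb Z_k$ uniformly. Play $w_2$ on $s,\dots,s+k/2-1$ and $w_1$ on the other half. With all sums over $\tau\le j<k/2$, set
$$\hat g=\frac1H\sum_j\frac{f_1(s-j)+f_2(s+j)}j,\qquad H=\sum_j\frac1j\ge\frac{\ln k}4 .$$
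This estimate is bounded and unbiased. Since $f_2=g-f_1$,
$$\hat g=\frac1H\sum_j\frac{A_\tau g(s+j)}j+\frac1H\sum_j\frac{(g-A_\tau g)(s+j)}j+\frac1H\sum_j\frac{f_1(s-j)-f_1(s+j)}j .$$

The first term has second moment at most $\|A_\tau g\|^2$, by Jensen's inequality.

The sum of $g-A_\tau g$ over any cyclic interval is at most $4\tau$ in absolute value. By summation by parts, the second term is therefore at most $4/H$ in absolute value.

The third sum is a cyclic convolution of $f_1$. Its Fourier multipliers have modulus $2|\sum_j\sin(j\omega)/j|$, and the partial sums of this sine series are bounded by an absolute constant. By Parseval's identity, the third term has second moment at most $C/H^2$.

Thus $\mathbb E\hat g^2\le3\|A_\tau g\|^2+C/\log^2k$, which gives (7). ∎

We need one more routine. An *audit* of length $k$ draws $i\in[J]$ uniformly, plays $w_i$ throughout, and reports $k\|A_{k/J}f_i-A_kf_i\|^2$. The report is at most $Ck$. In fast mode its mean is $\nu/J$. On i.i.d. outcomes its mean is at most $J\max_i\operatorname{Var}(f_i)\le C$.

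*Proof of Lemma 4.* With probability $1/2$, play one draw from $q$ throughout and return zeros. It remains to describe the other branch.

*Case $m=\infty$.* Play one draw from $q$, except in one uniformly random round. In that round, a uniformly random action gives one-round samples of all the differences $\ell_v-\ell_{\hat v}$. Let $Y_v$ be $2B$ times the corresponding sample, with $Y_{\hat v}=0$ and $X=0$. The expected loss is at most $\langle q,L\rangle+1$. Also $\sum_vq_vY_v^2\le CB^2(1-q_{\hat v})\le CnB$. This proves the lemma in this case.

*Case $m<\infty$.* Take $(p,\varphi)$ from Lemma 5. Call $e=(a,b)$ *long* if $\min(n,Bp_a,Bp_b)\ge16J^4$. For a long edge, let $k_e$ be the largest power of two not exceeding this minimum, and put $\tau_e=\tau(k_e)$. For other edges put $k_e=1$. By (6) and $B(1-q_{\hat v})\le n$,
$$B\sum_vq_v\varphi_{v,e}^2\le K^2\min(n,Bp_a,Bp_b)\le Ck_e.\tag{9}$$

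Choose an edge and one of three tasks (probe, trend or audit) uniformly at random. Each pair has overall probability $\pi_0=1/(6|\mathcal E|)$.

If the edge is not long, play one draw from $p$. If the task is a probe, interrupt this play in one uniformly random round to take a one-round sample $\hat g_e$ of $g_e$.

If the edge is long, run the task on a uniformly random $k'$-block. Here $k'=\tau_e$ for the trend routine and $k'=k_e$ otherwise. A probe or audit has the same mean loss vector $\alpha\ell_a+(1-\alpha)\ell_b$ in each of its rounds, for some $\alpha\in[0,1]$. For the trend routine put $\alpha=\frac12$. Outside the block, play one draw from
$$\frac{Bp-k'(\alpha\mathbf 1_a+(1-\alpha)\mathbf 1_b)}{B-k'},$$
where $\mathbf 1_a$ is the point mass at $a$. This is a distribution because $k'\le B\min(p_a,p_b)\le B/2$. It makes the expected loss equal to $\langle p,L\rangle$, apart from the excess in Lemma 6.

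After a probe, return $Y_v=B\varphi_{v,e}\hat g_e/\pi_0$. After an audit of a long edge in fast mode, let $X$ be its report. All other outputs are zero. Items 1, 3 and 4 follow.

For item 2, take all norms over the whole epoch. Lemmas 5 and 6 give
$$\mathbb E\sum_t\ell_{I_t}(x_t)-\langle q,L\rangle\le C-\frac{\pi_0}{4M}\sum_{e\text{ long}}\tau_e\|A_{\tau_e}g_e\|^2.$$
Write $\mathbb E\hat g_e^2$ for the second moment given that $e$ is probed. Then (9), (4) and (7) give
$$\frac{\bar r(n)}{nB}\,\mathbb E\sum_vq_vY_v^2\le C\sum_e\bar r(k_e)\,\mathbb E\hat g_e^2\le C\Big(1+\mathbb EX+\sum_{e\text{ long}}\tau_e\|A_{\tau_e}g_e\|^2\Big).$$
Adding a small multiple of the second display to the first proves (1). ∎

**Lemma 8.** *Condition on the history before a stage with parameter $h$.*

*(a) In every regime, the expected regret in the stage against any $v\in\mathcal V$, including switching costs, is at most $Ch\log T$.*

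*(b) Suppose the stage is robust and the outcomes are stochastically constrained, or the stage is fast and they are i.i.d. Then the stage ends before round $T$ with probability at most $C/(\Delta\,n(h))$.*

*Proof.* (a) Condition also on the entire outcome sequence. We have $\eta\le c_1\bar r(n)/n^2$, and $q_v\le n/B$ for $v\ne\hat v$. Recall that $Y_{\hat v}=0$. For small $c_1$, it follows that $\eta q_v|Y_v|\le\frac12$ and
$$\eta\sum_v(q_vY_v)^2\le\frac{c\,\bar r(n)}{nB}\sum_vq_vY_v^2 .$$

Apply (3) with $z=(1-1/T)\mathbf 1_v+q^1/T$. Then $\mathcal D(z,q^1)\le K\ln T$, and replacing $z$ by $\mathbf 1_v$ costs at most $1$. Take expectations and add (1) over the epochs. The second-moment terms cancel, and each epoch has $O(1)$ switches. So the regret is at most $C(h\log T+\mathbb EQ)$, where $Q$ is the final value of the counter. Finally, $Q\le h\log T+1+Cn$, and $n\le Ch$ by (4).

(b) Let $F$ count the epochs of the stage that finish by round $T$. Whether an epoch does so is known when it starts. By item 4 of Lemma 4, such an epoch has in expectation at least $B(1-q_{\hat v})/2\ge n/4$ rounds with $\ell_{I_t}\ne\ell_{a^\star}$. Each of these rounds has conditional expected regret at least $\Delta$, and all other rounds have regret at least zero. Comparing with (a) gives
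$$\Delta n\,\mathbb EF\le Ch\log T.$$
By item 3, these epochs add at most $C\,\mathbb EF$ to $Q$ in expectation. For the stage to end before $T$, they must add at least $h\log T$. Markov's inequality completes the proof. ∎

We can now prove Theorem 1.

*Adversarial regime.* By Lemma 8(a), the costs of the stages are bounded by a geometric sum of order $\rho(T)$. In the final phase, $\eta|Y_v|\le1$ and $\eta\le c\,r(n)/(nB)$. So (1) and (2) bound its regret by $C(\rho(T)+T/n)$.

By maximality of $n$, we have $n^2/r(n)\ge\rho(T)/4$. If $m=1$, this gives $n\ge\sqrt T/4$. Otherwise it first gives $r(n)\ge c\,r(T)$ and then $n\ge c\,(T\,r(T))^{1/3}$. In both cases $T/n=O(\rho(T))$. The same bound holds in the stochastic regimes, by conditioning on the outcomes.

*Stochastic regimes.* Use robust mode for the constrained regime and fast mode for the i.i.d. regime. By Lemma 8(b), there is a power of two
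$$h^\star=O\Big(\frac1{\Delta^2\,\bar r(1/\Delta)}\Big)$$
such that every pass of the outer loop with $h\ge h^\star$ is exited before $T$ with conditional probability at most $1/4$.

A pass costs at most $Ch\log T$. The final phase may be counted as one more pass, because it begins only when $\rho(T)<h\log T$. The total regret is therefore at most
$$C\log T\Big(\sum_{2^i\le h^\star}2^i+\sum_{i\ge1}2^ih^\star4^{-i}\Big)=O(h^\star\log T).\qquad∎$$

### 5.3 Proofs of Theorems 2 and 3

In a trivial game, one action is optimal for every outcome, so $\mathcal R^*_T=0$. Every game has $\mathcal R_T^*\le T$. By Theorem 1 and the classification theorem, Theorem 2 now needs only the lower bounds for $2\le m<\infty$.

Dekel et al. [6] hide a small gap behind a Gaussian multi-scale random walk and clip each arm's loss to $[0,1]$. In a general game, clipping need not commute with the signal maps, and it can reveal the position of the walk. We use a walk on a rotation group, which needs no clipping.

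**Directions that hide the gap.** Fix an edge $e=(a,b)$ with $m(e)\ge2$, and write $g=g_e$. Call the actions in $\mathcal N_e$ *good* and all others *bad*. Since $e$ is a bounded face of $P$, there is a strictly positive outcome distribution $u_0$ under which exactly the good actions are optimal.

The vector $g$ is nonzero and orthogonal to $u_0$, so it is not constant. Choose $w$ with $\langle\mathbf 1,w\rangle=0$ and $\langle g,w\rangle=1$. Let $\Pi$ be the orthogonal projection onto $\mathcal H=\{\mathbf 1,g\}^\perp\subseteq\mathbb R^d$.

For each nonempty $W\subseteq\mathcal N_e$ with $|W|<m(e)$, some vector $w'$ is orthogonal to $\sum_{c\in W}\mathcal O_c$ and has $\langle g,w'\rangle=1$. Then $\xi_W=w-w'$ lies in $\mathcal H$ and satisfies
$$\langle f,\xi_W\rangle=\langle f,w\rangle\qquad(f\in\mathcal O_c,\ c\in W).\tag{10}$$
Put $\xi_\emptyset=0$.

**The walk.** Extend $\mathbb R^d$ by a new unit vector $e_0$, with $\Pi e_0=0$. For $\kappa\ge1$, let $U$ be a random element of $SO(d+1)$ whose Haar density is proportional to $e^{\kappa\operatorname{tr}U}$, or equivalently to $e^{-\kappa\|U-I\|_F^2/2}$. The Haar integral of the latter is $\Theta(\kappa^{-d(d+1)/4})$, because the group is a compact manifold of dimension $d(d+1)/2$. Comparing $\kappa/2$ with $\kappa$ gives
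$$\mathbb E\,e^{\kappa\|U-I\|_F^2/4}\le C.\tag{11}$$
The law of $U$ is invariant under orthogonal conjugation, so $\mathbb EU=\beta I$ for a scalar $\beta$. By (11) and Jensen's inequality,
$$1-\beta=\frac{\mathbb E\|U-I\|_F^2}{2(d+1)}\le\frac C\kappa.$$

Let $B\ge2$ be a power of two, $\varepsilon=1/B$ and $D=\log(2B)$. Split time into blocks of length $B$. The rounds of each block are the leaves of a complete binary tree with $D$ levels. Give every node $v$ an independent copy $U_v$ of $U$, and set
$$R_v=R_{v^-}U_v.$$
Here $v^-$ is the parent of $v$, and $R_{v^-}=I$ at a root. For a round $t$, put $\psi_t=\langle e_0,R_te_0\rangle\in[-1,1]$. If $\kappa\ge C_0D$ for a large constant $C_0$, then
$$\mathbb E\psi_t=\beta^D\ge7/8.\tag{12}$$

Under hypothesis $\theta\in\{-1,0,1\}$, the outcomes are drawn independently, given $R$, from
$$u_t^\theta=u_0+\delta\big(\Pi R_te_0+\theta\varepsilon\psi_tw\big).\tag{13}$$
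Choose the constant $\delta\le\min(1,\lambda)$ so small that the following hold for all rotations $R_t$ and all values $|\psi_t|\le1$:

- Coordinatewise, $u_t^\theta\ge u_0/2$ and $\delta|w|\le u_0/4$.
- Every bad action has expected loss at least $\delta$ above both $a$ and $b$.

**The cost of not knowing $\theta$.** For a good action $c$, write $\ell_c=\alpha_c^+\ell_a+\alpha_c^-\ell_b$ with nonnegative weights summing to one. Compare the learner with $b$ when $\theta=1$ and with $a$ when $\theta=-1$. Given $R$, playing $c$ in round $t$ has expected regret $\delta\varepsilon\psi_t\alpha_c^\theta$.

Let $T'\le T$ be a positive multiple of $B$. Let $N$ be the number of switches plus the number of bad plays in the first $T'$ rounds, and define
$$G_\theta=\min\Big\{T',\ \frac N\varepsilon+\sum_{t\le T':\ I_t\text{ good}}\alpha_{I_t}^\theta\Big\}.$$

**Lemma 9.** *Let $\Lambda=\kappa D$ if $m(e)=2$, and $\Lambda=\kappa$ if $m(e)\ge3$. There is a constant $c_0\in(0,1]$ such that, whenever $\varepsilon^3\Lambda T'\le c_0$, every learner satisfies*
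$$\tfrac12(\mathbb E_+G_++\mathbb E_-G_-)\ge3T'/8.$$

The proof is in Appendix A.

*Proof of Theorem 2.* Choose $e$ with $m(e)=m$ and take $\kappa=C_0D$, so that $\Lambda=C_0r(B)$. Let $B$ be the smallest power of two with $B^3\ge C_0r(B)T/c_0$. Then $B=\Theta((T\,r(T))^{1/3})$. For large $T$, put $T'=B\lfloor T/B\rfloor\ge T/2$. After round $T'$, draw the outcomes independently from $u_0$, so that these rounds have nonnegative expected regret.

For $\alpha\in[0,1]$ we have $\alpha\psi_t\ge\alpha-(1-\psi_t)$. Each switch and each bad play costs at least $\delta$. By (12), the regret under $\theta=\pm1$ is therefore at least $\delta\varepsilon(\mathbb E_\theta G_\theta-T'/8)$.

By Lemma 9, the average over $\theta$ is at least $\delta\varepsilon T'/4=\Omega(\rho(T))$. The outcomes are drawn obliviously, so some fixed sequence forces at least this regret. ∎

*Proof of Theorem 3.* Replace $\psi_t$ by $\max(\psi_t,\frac12)$ in (13). After round $T'$, draw the outcomes independently from $u_0+\delta\theta\varepsilon w$. Let $\gamma$ be $\delta/2$ times the smallest positive weight $\alpha_c^\pm$. For both $\theta=\pm1$, the process is stochastically constrained with gap $\gamma\varepsilon$. Take $B$ to be the largest power of two not exceeding $\gamma/\Delta$.

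Let $\kappa=C_1D^3$, so that $\Lambda\le C_1D^4$. Let $T'$ be the largest multiple of $B$ not exceeding $\min(T,c_0B^3/\Lambda)$. It is positive when $\Delta$ is small and $T\ge1/\Delta$.

If every node has $\|U_v-I\|_F\le1/(2D)$, then every $\psi_t\ge\frac12$ and the replacement has no effect. There are at most $2B^3$ nodes. By (11), this condition fails with probability at most $CB^3e^{-C_1D/16}$, which is at most $1/8$ for large $C_1$.

The replacement thus changes $\mathbb E_\theta G_\theta$ by at most $T'/8$. In the modified process, the regret is at least $\frac{\delta\varepsilon}2\mathbb E_\theta G_\theta$. By Lemma 9, it is at least $\delta\varepsilon T'/8$ for one value of $\theta$, which is the claimed bound. ∎

## 6 Discussion

Without switching costs, the minimax rate of a learnable game depends only on whether neighboring actions can be compared locally. With switching costs, it also depends on whether the comparison takes one witness, two, or more. The factor $1/\Delta^2$ found in [1] has the same origin. In a locally observable game, it disappears if one witness suffices or if the data is i.i.d.

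The adversarial rates here are exact up to game-dependent constants. We have not shown that the logarithmic factors in the stochastic bounds are optimal for each game.

**Open Question 1.** For a given game, what is the exact stochastically constrained regret among algorithms with minimax adversarial regret?

**Open Question 2.** How do the optimal constants depend on the game, and in particular on $m$ when $m\ge3$?

**Open Question 3.** What are the best simultaneous guarantees when several distinct loss vectors are optimal?

## Appendix A: Proof of Lemma 9

By conditioning on its random seed, we may assume that the learner is deterministic. We first study one block, conditionally on the signals of earlier blocks. Its rotations are independent of those signals.

Number its rounds $1,\dots,B$. Let $\mathcal F_t$ be generated by its first $t$ signals, so that $I_t$ is $\mathcal F_{t-1}$-measurable. Let $N'$ count the switches and bad plays inside the block.

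Let $\chi_t\in\mathcal O_{I_t}$ be the indicator of the outcomes consistent with the signal in round $t$. Given $R$ and the past, this signal has probability
$$\langle\chi_t,u_t^\theta\rangle=\langle\chi_t,u_t^0\rangle(1+\theta\varepsilon z_t),\qquad z_t=\frac{\delta\psi_t\langle\chi_t,w\rangle}{\langle\chi_t,u_t^0\rangle}.\tag{14}$$
We have $|z_t|\le\frac12$. Also $\mathbb E_0[z_t\mid R,\mathcal F_{t-1}]=\delta\psi_t\langle\mathbf 1,w\rangle=0$. The main step is the following bound on the Fisher information.

**Lemma 10.** *The score $\sigma=\mathbb E_0[\sum_{t\le B}z_t\mid\mathcal F_B]$ satisfies $\mathbb E_0\sigma^2\le C\Lambda\,\mathbb E_0[1+N']$.*

*Proof.* We imitate the effect of $\theta$ by rotating different regions of the tree in different directions. Only the boundaries between regions carry information. The right direction for a region may depend on actions that the learner chooses later. We therefore revise the directions as play proceeds, in ways that past signals cannot detect.

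**Step 1: integration by parts.** For $\xi\in\mathcal H$, let $\Omega_\xi=\xi e_0^\top-e_0\xi^\top$. This matrix is skew-symmetric, and
$$\Pi\,\Omega_\xi R_te_0=\psi_t\,\xi.\tag{15}$$
A *labeling* $\xi$ assigns a vector $\xi(v)\in\mathcal H$ to each node. For a smooth function $F$ of the rotations, define
$$\partial_\xi F(R)=\frac{d}{ds}F\big((e^{s\Omega_{\xi(v)}}R_v)_v\big)\Big|_{s=0}.$$
This derivative is linear in $\xi$. The density of $R$ with respect to product Haar measure is $\pi(R)\propto\exp(\kappa\sum_v\operatorname{tr}(R_{v^-}^\top R_v))$. Put
$$Z_\xi=-\partial_\xi\ln\pi=-\kappa\sum_v\operatorname{tr}\big(R_{v^-}^\top\,\Omega_{\xi(v)-\xi(v^-)}R_v\big),\tag{16}$$
where the label above the root is zero.

Under $\theta=0$, the density of $R$ given $\mathcal F_t$ is proportional to $\pi(R)\prod_{s\le t}\langle\chi_s,u_s^0\rangle$. By invariance, the Haar integral of $\partial_\xi$ applied to any smooth function vanishes. Apply this to $F$ times the conditional density, and use (15). We obtain
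$$\mathbb E_0[\partial_\xi F\mid\mathcal F_t]=\mathbb E_0\Big[F\cdot\Big(Z_\xi-\sum_{s\le t}\frac{\delta\psi_s\langle\chi_s,\xi(s)\rangle}{\langle\chi_s,u_s^0\rangle}\Big)\Bigm|\mathcal F_t\Big].\tag{17}$$
Here the labeling $\xi$ and the function $F$ may both be chosen according to $\mathcal F_t$.

**Step 2: partitions of the tree.** At time $t$, mark the following leaves: leaf $1$, every switch time $s\le t$, and every bad round $s\le t$ together with its sibling. The set of marks grows with $t$ and has at most $1+2N'$ elements. Call a node marked if its subtree contains a marked leaf. Let $v^\uparrow$ be the lowest marked ancestor of $v$, possibly $v$ itself. We define a partition $\mathcal P_t$ of the nodes.

*If $m(e)=2$,* group the nodes by $v^\uparrow$. A class consists of one marked node and the subtree of its unmarked child, if it has one. Its leaves form an interval with no switch inside it up to time $t$. So its leaves up to $t$ use at most one action. There are at most $D(1+2N')$ classes.

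*If $m(e)\ge3$,* group the nodes by the set of marked leaves below $v^\uparrow$. A class is a downward path of marked nodes together with the unmarked subtrees hanging from it. There are at most $2(1+2N')$ classes. List the marks as $t_1<t_2<\cdots$, followed by $B+1$, and put $t_0=0$. If the marks below the path are $t_i,\dots,t_j$, then the leaves of the class lie in $(t_{i-1},t_i)\cup[t_j,t_{j+1})$. So its leaves up to $t$ use at most two actions.

In both cases the partition has three further properties:

- Every class has at most three boundary edges, one above and two below. We count the edge above the root.
- Every bad round $s\le t$ is a singleton class, since it and its sibling are marked.
- $\mathcal P_t$ refines $\mathcal P_{t-1}$. Indeed, the marked nodes of a class of $\mathcal P_t$ all have the same old marks below them. If there are no such marks, the whole class has the same old value of $v^\uparrow$. If there are some, then $v^\uparrow$ is unchanged throughout the class. Either way, the class lies in one old class.

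**Step 3: labels.** On each class of $\mathcal P_t$, let $\xi^t$ equal $\xi_W$, where $W$ is the set of good actions played at its leaves up to time $t$. By Step 2 we have $|W|<m(e)$, so $\xi_W$ is defined. Set $\xi^0=0$ and $\zeta^t=\xi^t-\xi^{t-1}$. Both $\xi^t$ and $\zeta^t$ are $\mathcal F_{t-1}$-measurable.

For $s\le t$, equation (10) shows that $\langle\chi_s,\xi^t(s)\rangle=\langle\chi_s,w\rangle$ if $I_s$ is good. If $I_s$ is bad, then $\xi^t(s)=0$. This has two consequences.

First, (17) with $F=1$, $t=B$ and $\xi=\xi^B$ gives
$$\sigma=\mathbb E_0\Big[Z_{\xi^B}+\sum_{t:\ I_t\text{ bad}}z_t\Bigm|\mathcal F_B\Big].$$
The last sum is a martingale. By Jensen's inequality,
$$\mathbb E_0\sigma^2\le2\,\mathbb E_0Z_{\xi^B}^2+\mathbb E_0N'.\tag{18}$$

Second, $\langle\chi_s,\zeta^t(s)\rangle=0$ for every $s<t$. Apply (17) at time $t-1$, with labeling $\zeta^t$ and $F=Z_{\xi^t+\xi^{t-1}}$. The sum in (17) vanishes. Since $Z_\xi$ is linear in $\xi$, we get
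$$\mathbb E_0\big[Z_{\xi^t}^2-Z_{\xi^{t-1}}^2\big]=\mathbb E_0\big[Z_{\zeta^t}Z_{\xi^t+\xi^{t-1}}\big]=\mathbb E_0\big[\partial_{\zeta^t}Z_{\xi^t+\xi^{t-1}}\big].\tag{19}$$

**Step 4: counting revisions.** The labelings $\zeta^t$ and $\xi^t+\xi^{t-1}$ are bounded, and they are constant on the classes of $\mathcal P_t$. By (16), $Z_{\xi^t+\xi^{t-1}}$ involves only edges between classes. At most three of these touch any one class. Hence
$$|\partial_{\zeta^t}Z_{\xi^t+\xi^{t-1}}|\le C\kappa\cdot\#\{\text{classes of }\mathcal P_t\text{ on which }\zeta^t\ne0\}.$$

A given class is counted only when it first appears or when its set $W$ grows, so at most three times. A class disappears only by splitting into two or more, so at most $2|\mathcal P_B|$ classes ever appear. Summing (19) over $t$ gives
$$\mathbb E_0Z_{\xi^B}^2\le C\kappa\,\mathbb E_0|\mathcal P_B|\le C\Lambda\,\mathbb E_0[1+N'].$$
Together with (18), this proves the lemma. ∎

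*Proof of Lemma 9.* Fix $\theta=\pm1$. Within a block, let $\Gamma_t=\prod_{s\le t}(1+\theta\varepsilon z_s)$. By (14), the likelihood ratio of the block's signals is $\Gamma=\mathbb E_0[\Gamma_B\mid\mathcal F_B]$. Since $\varepsilon B=1$, we have $\Gamma\ge\frac12$ and
$$\mathbb E_0(\Gamma_t-1)^2\le(1+\varepsilon^2/4)^B-1\le\varepsilon.$$
Now write
$$\Gamma_B-1=\theta\varepsilon\sum_tz_t+\theta\varepsilon\sum_tz_t(\Gamma_{t-1}-1).$$
The last term is a sum of martingale differences, with second moment at most $B\varepsilon^3=\varepsilon^2$. For $y\ge\frac12$ we have $-\ln y\le(1-y)+(1-y)^2$. Lemma 10 therefore gives
$$\mathbb E_0[-\ln\Gamma]\le\mathbb E_0(\Gamma-1)^2\le2\varepsilon^2(\mathbb E_0\sigma^2+1)\le C\varepsilon^2\Lambda\,\mathbb E_0[1+N'].$$

Modify the learner so that it plays $a$ forever once its count of switches and bad plays reaches $\varepsilon T'$. This leaves $G_+$ and $G_-$ unchanged, and it ensures $N\le\varepsilon T'+3$.

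Let $\mathbb P_\theta$ be the law of the first $T'$ signals. There are $\varepsilon T'\ge1$ blocks, so the chain rule gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)\le C\varepsilon^2\Lambda(\varepsilon T'+\mathbb E_0N)\le C\varepsilon^3\Lambda T'.$$
For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/8$. Since $G_\theta\in[0,T']$, it follows that $\mathbb E_\theta G_\theta\ge\mathbb E_0G_\theta-T'/8$.

Finally, $G_++G_-\ge T'$ on every path. This is clear if either quantity equals $T'$. Otherwise, each good round contributes $\alpha^+_{I_t}+\alpha^-_{I_t}=1$ to the sum, and each bad round contributes at least $1$. Averaging over $\theta$ gives $T'/2-T'/8=3T'/8$. ∎
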